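\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\Sop}{\operatorname{S}}
\newcommand{\tv}[1]{\lVert #1\rVert_{TV}}
\newcommand{\sn}[1]{\lVert #1\rVert_\infty}

\title{Unbiased deconvolution of distribution functions:\\ one atom suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a random variable $X$ that is observed only through $Y=X+\varepsilon$, where the independent error $\varepsilon$ has a known distribution. If $X$ lies in a given bounded interval and is otherwise arbitrary, we show that its distribution function has an unbiased estimator with right-continuous paths and integrable supremum if and only if the error distribution has an atom. The atom may have any mass and any position. Nothing is assumed about the rest of the error distribution or about its characteristic function. The estimator is explicit and satisfies a Dvoretzky--Kiefer--Wolfowitz inequality. It comes from an inversion theorem: on every bounded interval, a finite measure with an atom has a convolution inverse that is again a finite measure. For completely arbitrary $X$, an atom and a one-sided exponential moment of the error are shown to give consistency uniformly over all distribution functions. Finally, we construct a continuous error distribution under which unbiasedness and the Dvoretzky--Kiefer--Wolfowitz inequality persist, so that the condition on the paths cannot be dropped.
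\end{abstract}

\section{Introduction}

Given independent observations $X_1,\dots,X_n$ with distribution function (d.f.) $F_X$, the empirical d.f.\ $F_X(\xi,n):=n^{-1}\sum_{i=1}^n\ONE_{\{X_i\le\xi\}}$ is unbiased and right-continuous. It also satisfies the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Massart}
\begin{equation}\label{dkw}
\PP\big(\sn{F_X(\cdot,n)-F_X}>t\big)\le 2e^{-2nt^2}\qquad(t>0).
\end{equation}
None of this needs an assumption on $F_X$. In the \emph{additive model of errors in variables}, the sample is instead drawn from
\[
Y=X+\varepsilon,
\]
where the \emph{noise} $\varepsilon$ has a known distribution and is independent of the \emph{target} $X$. Then $F_Y=F_X*F_\varepsilon$. This article asks for which noise distributions an estimator with the above three properties still exists.

The usual approach to deconvolution divides by the characteristic function (c.f.) $\Phi_\varepsilon$ and regularizes the quotient, which creates a bias \cite{Fan,Meister}. If $\Phi_\varepsilon$ has no zeros and decays slowly, a sufficiently smooth $F_X$ can be estimated at the rate $n^{-1/2}$ \cite{DGJ,HallLahiri}, and a uniform central limit theorem holds \cite{SoehlTrabs}. For arbitrary $F_X$ and a c.f.\ without zeros, pointwise consistent and asymptotically unbiased estimators were recently given in \cite{Mynbaev}. Zeros on finitely many arithmetic progressions are admitted in the theory of density deconvolution in \cite{BG}.

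A noise with an atom occurs if the errors are discrete, or if an unidentified part of the sample is measured exactly \cite{Hesse}. In the second situation, the error-free rates of density estimation are attained under the condition $\inf|\Phi_\varepsilon|>0$ \cite{LepskiWiller}. An atom does not imply this condition, and it does not even prevent $\Phi_\varepsilon$ from vanishing on intervals. Moreover, by the Wiener--Pitt phenomenon \cite{WienerPitt}, a finite measure whose Fourier transform is bounded away from zero need not have a convolution inverse; see \cite{Ohrysko} for recent positive results. For compactly supported measures with an atom, the theory of Ehrenpreis and H\"ormander provides an inverse among Schwartz distributions \cite{Abramczuk,Ehrenpreis,Hormander}. Such an inverse gives no control in the supremum norm.

Our starting point is the work of Kaiser \cite{Kaiser}, who inverts the convolution by Neumann sums and thereby obtains exactly unbiased estimators of $F_X$. His formulae require a noise that is bounded to the left. In addition, either the noise lives on a lattice, or the target lives on a known increasing sequence. He also shows that convolution is invertible if the noise has an atom of mass greater than $\frac12$. For general noise he first convolves the equation with an auxiliary measure $\eta$, and he names the effect of the choice of $\eta$ as the main open question. A symmetrizing choice, which leads to approximations of $F_X$, is studied in \cite{Kaiser2}.

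We show that, for a bounded target, some $\eta$ inverts the convolution exactly as soon as the noise has one atom. To the best of our knowledge, the underlying inversion theorem (Theorem~\ref{thm:inv}) is new. It yields an estimator with all three properties of the empirical d.f.\ (Theorem~\ref{thm:dec}). We then prove that the atom is necessary (Theorem~\ref{thm:char}), which answers the above question for bounded targets, and we draw consequences for unbounded ones (Corollary~\ref{cor:tails} and Theorem~\ref{thm:gc}). One might expect that a continuous noise always rules out an inequality like \eqref{dkw}. In \S\ref{sec:cont}, we use the inversion theorem at infinitely many scales to show that this is false. We close with the multivariate case and some open questions.

\section{Notation and preliminaries}

The finite signed Borel measures on $\R$ form a commutative Banach algebra $\mathcal M$, with convolution as product, the Dirac measure $\delta_0$ as unit, and the norm $\tv{\mu}:=|\mu|(\R)$. We write $\mu^{*j}$ for convolution powers, $\mu|_A$ for the restriction to $A$, and $\mu\{x\}$ for the mass at $x$. A point $x$ with $\mu\{x\}\neq0$ is an \emph{atom}, and a measure without atoms is \emph{continuous}. We call $\eta\in\mathcal M$ a \emph{local inverse of $\mu$ on $[-R,R]$} if
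\begin{equation}\label{locinv}
(\eta*\mu)|_{[-R,R]}=\delta_0 .
\end{equation}
For a function $f$, the supremum norm is $\sn f$ and the total variation is $V(f)$.

A random variable $Z$ has distribution $\mu_Z$, d.f.\ $F_Z$ and, if it exists, density $f_Z$. The observations $Y_i=X_i+\varepsilon_i$, $1\le i\le n$, are independent copies of $Y$, with empirical measure $\mu_{Y,n}$ and empirical d.f.\ $F_Y(\cdot,n)$. For $R>0$, we put $I:=[0,R]$ and denote by $\mathcal P_I$ the set of all probability measures on $I$. An \emph{estimator of $F_X$} is a function $T:I\times\R^n\to\R$ that is Borel in its second argument. It is \emph{unbiased} if $\E T(\xi,Y_1,\dots,Y_n)=F_X(\xi)$ for all $\xi\in I$ and $\mu_X\in\mathcal P_I$. Its \emph{paths} are the functions $T(\cdot,y)$. Probability spaces are complete, so that suprema of jointly Borel processes are measurable.

\section{Local invertibility of the convolution operator}\label{sec:inv}

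Let $\mu\in\mathcal M$ have an atom $z_0$, with $p:=\mu\{z_0\}$. We move the atom to the origin and write
\begin{equation}\label{split}
\nu:=p^{-1}\delta_{-z_0}*\mu=\delta_0-\alpha-\beta,
\end{equation}
where $\alpha$ is concentrated on $(0,\infty)$ and $\beta$ on $(-\infty,0)$. If $\beta=0$, the powers of $\alpha$ drift to the right, and the Neumann series of $\nu$ converges on bounded sets. This is the mechanism of \cite{Kaiser}. In general, the mixed powers $\alpha^{*j}*\beta^{*k}$ return to the origin, and the series may diverge there. We therefore look for a multiple of $\nu$ that contains no mixed powers. For $N\in\N$, define
\begin{align*}
H_N(\alpha)&:=\sum_{j=N}^{2N-1}\binom{2N-1}{j}\alpha^{*j}*(\delta_0-\alpha)^{*(2N-1-j)},\\
q_N&:=\sum_{j,k=0}^{N-1}\frac{(2N-1)!}{j!\,k!\,(2N-1-j-k)!}\;\alpha^{*j}*\beta^{*k}*\nu^{*(2N-2-j-k)} .
\end{align*}

\begin{lemma}[separation of the two sides]\label{lem:sep}
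For each $N\in\N$,
\[
q_N*\nu=\delta_0-H_N(\alpha)-H_N(\beta).
\]
\end{lemma}

\begin{proof}
Expand $\delta_0=(\alpha+\beta+\nu)^{*(2N-1)}$ by the trinomial theorem. Since $\beta+\nu=\delta_0-\alpha$, the terms in which $\alpha$ has exponent at least $N$ add up to $H_N(\alpha)$. Likewise, those in which $\beta$ has exponent at least $N$ add up to $H_N(\beta)$. No term is of both kinds. Every remaining term contains a factor $\nu$, and these terms add up to $q_N*\nu$.
\end{proof}

The polynomial $H_N$ is familiar from the B\'ezout identity $H_N(x)+H_N(1-x)=1$ in the construction of wavelets \cite[\S6.1]{Daubechies}. What matters here is that $H_N(\alpha)$ is a one-sided measure divisible by $\alpha^{*N}$. This leads to the central result of the article.

\begin{theorem}[local inversion]\label{thm:inv}
Let $\mu\in\mathcal M$, with $\tv\mu=1$ and $p:=\mu\{z_0\}\ne0$. Choose $\lambda>0$ such that
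\begin{equation}\label{lambda}
\int_{\R\setminus\{z_0\}}e^{-\lambda|x-z_0|}\,|\mu|(dx)\le\frac{|p|}{9}.
\end{equation}
Then, for every $R>0$, the measure $\mu$ has a local inverse $\eta$ on $[-R,R]$, with
\begin{equation}\label{normeta}
\tv\eta\le2\Big(\frac2{|p|}-1\Big)^{2N-1},\qquad N:=\lceil3\lambda R\rceil .
\end{equation}
If $|\mu|$ vanishes on $\{x:0<|x-z_0|<r\}$ for some $r>0$, one may instead take $N:=\lfloor R/r\rfloor+1$ and the finite sum $\eta:=p^{-1}\delta_{-z_0}*q_N$.
\end{theorem}

Condition \eqref{lambda} is no restriction, since it holds for all large $\lambda$ by dominated convergence. Conversely, a continuous $\mu$ has no local inverse, because $(\eta*\mu)\{0\}=\int\mu\{-z\}\,\eta(dz)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We have $\tv\nu=|p|^{-1}$ and $\tv\alpha+\tv\beta=|p|^{-1}-1$. The trinomial theorem therefore gives
\begin{equation}\label{normq}
|p|^{-1}\tv{q_N}\le\big(\tv\alpha+\tv\beta+\tv\nu\big)^{2N-1}=(2|p|^{-1}-1)^{2N-1}.
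\end{equation}
Put $\pi:=H_N(\alpha)+H_N(\beta)$. In the situation of the last assertion, $\pi$ is concentrated on $\{|x|\ge Nr\}$ and $Nr>R$, so that Lemma~\ref{lem:sep} completes the proof.

In general, the norm $\lVert\zeta\rVert_\lambda:=\int e^{-\lambda x}|\zeta|(dx)$ is submultiplicative on measures concentrated on $[0,\infty)$. By \eqref{lambda}, $\lVert\alpha\rVert_\lambda\le\frac19$. The binomial coefficients in $H_N$ add up to $4^{N-1}$, and hence
\[
\lVert H_N(\alpha)\rVert_\lambda\le4^{N-1}\Big(\frac19\Big)^N\Big(\frac{10}9\Big)^{N-1}\le\frac14\Big(\frac{40}{81}\Big)^N\le2^{-N-2}.
\]
Since $N\ge3\lambda R$ and $e^2<2^3$, it follows that $|H_N(\alpha)|([0,2R])\le e^{2\lambda R}2^{-N-2}\le\frac14$. The reflected argument applies to $\beta$. Thus $|\pi|([-2R,2R])\le\frac12$.

On the Banach space of finite signed measures concentrated on $[-R,R]$, consider the operator $U\zeta:=(\pi*\zeta)|_{[-R,R]}$. It involves only $\pi|_{[-2R,2R]}$, so its norm is at most $\frac12$. The Neumann series $\omega:=\sum_{\ell\ge0}U^\ell\delta_0$ satisfies $\tv\omega\le2$ and $\omega-U\omega=\delta_0$. Define
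\[
\eta:=p^{-1}\delta_{-z_0}*q_N*\omega .
\]
By Lemma~\ref{lem:sep}, $\eta*\mu=\omega-\pi*\omega$, whose restriction to $[-R,R]$ is $\omega-U\omega=\delta_0$. Finally, \eqref{normq} gives \eqref{normeta}.
\end{proof}

\begin{example}[sharpness of the exponent]
Fix $R\in\N$ and let $\mu$ be the centered binomial distribution with parameters $2k$ and $\frac12$. Then $p=\mu\{0\}$ is of order $k^{-1/2}$, and we may take $r=1$ and $N=R+1$. Put $\Delta:=(2\delta_0-\delta_1-\delta_{-1})^{*R}$. Every local inverse $\eta$ on $[-R,R]$ satisfies $(\eta*\mu*\Delta)\{0\}=\Delta\{0\}\ge1$. On the other hand,
\[
\sup_x|(\mu*\Delta)\{x\}|\le\frac1{2\pi}\int_{-\pi}^{\pi}t^{2R}\cos^{2k}(t/2)\,dt=\mathcal O(k^{-R-1/2}).
\]
Hence $\tv\eta\ge c_R\,p^{-(2N-1)}$ with $c_R>0$. For isolated atoms, the power of $p$ in Theorem~\ref{thm:inv} is therefore optimal.
\end{example}

\section{Deconvolution with a noise that has an atom}

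We first apply the local inverse to bounded targets. We then show that the atom is necessary, and finally remove the bound on the target.

\subsection{A bounded target}

\begin{theorem}[deconvolution I]\label{thm:dec}
Suppose that $\mu_\varepsilon$ has an atom. Let $\eta$ be a local inverse of $\mu_\varepsilon$ on $[-R,R]$, and $K:=\tv\eta$. Then, for every $\mu_X\in\mathcal P_I$,
\begin{equation}\label{formula}
\mu_X=(\eta*\mu_Y)|_I .
\end{equation}
The estimator
\[
\mathfrak F_n(\xi):=\frac1n\sum_{i=1}^n\eta\big([-Y_i,\xi-Y_i]\big)\qquad(\xi\in I)
\]
is unbiased, is bounded by $K$ and has right-continuous paths. For all $\mu_X\in\mathcal P_I$, $n\in\N$ and $t>0$,
\begin{equation}\label{dkw2}
\PP\Big(\sup_{\xi\in I}|\mathfrak F_n(\xi)-F_X(\xi)|>t\Big)\le2\exp\Big\{-\frac{nt^2}{2K^2}\Big\}.
\end{equation}
\end{theorem}

In the terms of \cite{Kaiser}, this choice of $\eta$ makes the start function $F_\eta*F_Y$ of the Picard iteration equal to $F_X$ on $I$, once its left limit at zero is subtracted. The rate $n^{-1/2}$ is optimal, as it is already optimal without errors.

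\begin{proof}[Proof of Theorem~\ref{thm:dec}]
For a Borel set $B\subset I$ and $x\in I$, we have $B-x\subset[-R,R]$. Thus, by \eqref{locinv},
\[
(\eta*\mu_Y)(B)=\int_I(\eta*\mu_\varepsilon)(B-x)\,\mu_X(dx)=\mu_X(B).
\]
Since $\mathfrak F_n(\xi)=(\eta*\mu_{Y,n})([0,\xi])$, the first three properties of the estimator follow. Moreover,
\[
\mathfrak F_n(\xi)-F_X(\xi)=\int(\mu_{Y,n}-\mu_Y)([-z,\xi-z])\,\eta(dz).
\]
The modulus of the right hand side is at most $2K\sn{F_Y(\cdot,n)-F_Y}$. Now apply \eqref{dkw} to the $Y$-sample.
\end{proof}

The same correction applies to any bounded statistic. For finite sample spaces, the corresponding use of a left inverse is known from \cite{vRW}.

\begin{corollary}[correction of statistics]\label{cor:stat}
In the situation of Theorem~\ref{thm:dec}, let $T:\R^m\to\R$ be a bounded Borel function that vanishes outside $I^m$, and put $\widetilde T(y):=\int T(y+z)\,\eta^{\otimes m}(dz)$. Then
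\[
\E\widetilde T(Y_1,\dots,Y_m)=\E T(X_1,\dots,X_m).
\]
If $m=1$ and $X$ has a bounded density, then $\E\widetilde T(Y)^2\le K^2\sn{f_X}\int T(x)^2dx$.
\end{corollary}

\begin{proof}
The first identity follows from \eqref{formula} and Fubini's theorem. For the second claim, use $\widetilde T(y)^2\le K\int T(y+z)^2|\eta|(dz)$ and $\sn{f_Y}\le\sn{f_X}$.
\end{proof}

In particular, a corrected kernel density estimator has exactly the bias of its error-free version, and $K^2$ times the standard variance bound. For targets in $I$, the usual pointwise rates thus hold without the condition $\inf|\Phi_\varepsilon|>0$.

\begin{example}[a density with a jump]
Suppose that $\varepsilon$ has a right-continuous density of bounded variation with at least one jump. Then $f_\varepsilon$ is the d.f.\ of some $\sigma\in\mathcal M$ with an atom, and $f_Y$ is the d.f.\ of $\sigma*\mu_X$. With a local inverse $\eta$ of $\sigma$ on $[-R,R]$, the proof of \eqref{formula} gives
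\[
F_X(\xi)=\int\big\{f_Y(\xi-z)-f_Y((-z)-)\big\}\,\eta(dz)\qquad(\xi\in I,\ \mu_X\in\mathcal P_I).
\]
Inversion formulae of this kind are classical when the jump is at the left endpoint of the noise \cite{vEJZ}. Here, it may be anywhere, and the noise may be unbounded on both sides.
\end{example}

\subsection{A converse}

\begin{theorem}[characterization]\label{thm:char}
For every noise distribution and every $R>0$, the following are equivalent.
\begin{enumerate}
\item $\mu_\varepsilon$ has an atom.
\item $\mu_\varepsilon$ has a local inverse on $[-R,R]$.
\item For some $n$, there is an unbiased estimator $T$ of $F_X$ with right-continuous paths, such that $\E\sup_{\xi\in I}|T(\xi,Y_1,\dots,Y_n)|<\infty$ for each $\mu_X\in\mathcal P_I$.
\item For some $C$, we have $\sn{F_X-F_{X'}}\le C\sn{(F_X-F_{X'})*F_\varepsilon}$ for all $\mu_X,\mu_{X'}\in\mathcal P_I$.
\item For some $C$, we have $\tv{\mu_X-\mu_{X'}}\le C\tv{(\mu_X-\mu_{X'})*\mu_\varepsilon}$ for all $\mu_X,\mu_{X'}\in\mathcal P_I$.
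\item For each Borel set $B\subset I$, the minimax risk $\inf_{T_n}\sup_{\mu_X\in\mathcal P_I}\E|T_n(Y_1,\dots,Y_n)-\mu_X(B)|$ tends to zero, as $n\to\infty$.
\end{enumerate}
If $\mu_\varepsilon$ is continuous, there is an open set $B$ for which this risk equals $\frac12$ for every $n$.
\end{theorem}

The probabilities of events are thus subject to a dichotomy. By Corollary~\ref{cor:stat}, either each of them can be estimated without bias at the rate $n^{-1/2}$, or there is one for which no sample size improves on the constant guess $\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The equivalence of 1 and 2 was shown in \S\ref{sec:inv}. They imply 3 by Theorem~\ref{thm:dec}, 4 and 5 by \eqref{formula}, and 6 by Corollary~\ref{cor:stat}. Assume from now on that $\mu_\varepsilon$ is continuous.

\emph{Failure of 3.} Suppose that $T$ exists. It is jointly Borel by right-continuity, and we may assume that it is symmetric in the observations. For $x\in I^n$, put
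\[
m(\xi,x):=\E T(\xi,x_1+\varepsilon_1,\dots,x_n+\varepsilon_n).
\]
The supremum over $\xi$ of the modulus of the integrand is integrable, as the choice $\mu_X=n^{-1}\sum_i\delta_{x_i}$ shows. We polarize as in \cite{Halmos}. Unbiasedness for the distributions on $\{x_1,\dots,x_n\}$ and homogeneity give, for all $w_1,\dots,w_n\ge0$,
\[
\sum_{i_1,\dots,i_n}w_{i_1}\cdots w_{i_n}\,m(\xi,x_{i_1},\dots,x_{i_n})=\Big(\sum_iw_i\ONE_{\{x_i\le\xi\}}\Big)\Big(\sum_iw_i\Big)^{n-1}.
\]
A comparison of the coefficients of $w_1\cdots w_n$ yields
\begin{equation}\label{polar}
m(\xi,x)=\frac1n\sum_{i=1}^n\ONE_{\{x_i\le\xi\}} .
\end{equation}

Let $D_y$ be the set of $\xi\in(0,R]$ for which $T((1-1/j)\xi,y)$ does not converge to $T(\xi,y)$, as $j\to\infty$. The relation $\xi\in D_y$ is Borel. Each $D_y$ is countable, because a right-continuous function has only countably many discontinuities. Take $X$ uniform on $I$, and write $Y':=(Y_2,\dots,Y_n)$. The substitution $y=x+z$ gives
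\[
\PP\big(X_1\in D_{(Y_1,Y')}\mid Y'\big)=\frac1R\iint\ONE_{\{x\in D_{(x+z,Y')}\}}\,dx\,\mu_\varepsilon(dz)=\frac1R\int\mu_\varepsilon\big(y-D_{(y,Y')}\big)\,dy=0 .
\]
By Fubini's theorem, there is an $x\in(0,R]^n$ such that almost surely $x_1\notin D_{(x_1+\varepsilon_1,\dots,x_n+\varepsilon_n)}$. Dominated convergence now shows that $m((1-1/j)x_1,x)\to m(x_1,x)$. This contradicts \eqref{polar}.

\emph{Failure of 4.} Take $X=0$ and $X'=h\in(0,R]$. The left hand side equals one. The right hand side tends to zero with $h$, since $F_\varepsilon$ is uniformly continuous.

\emph{Failure of 5 and 6.} Divide an interval $J\subset I$ into $M$ intervals $J_1,\dots,J_M$ of equal length. Let $h_j$ equal $1$ and $-1$ on the two open halves of $J_j$, and $0$ elsewhere. For $f:=\sum_j\pm h_j$, with independent symmetric signs, the Cauchy--Schwarz inequality gives
\[
\E\int|(f*\mu_\varepsilon)(y)|\,dy\le\int\Big(\sum_j\mu_\varepsilon(y-J_j)^2\Big)^{1/2}dy .
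\]
The last integrand is dominated by the integrable function $\mu_\varepsilon(y-J)$. It is also at most $\max_j\mu_\varepsilon(y-J_j)^{1/2}$, which tends to zero as $M\to\infty$. For suitable $M$ and signs, the uniform distributions $P$ on $\{f=1\}$ and $Q$ on $\{f=-1\}$ therefore make $\tv{(P-Q)*\mu_\varepsilon}$ as small as we wish. Hence 5 fails.

Carry this out in a sequence of disjoint intervals, to obtain $P_k$ and $Q_k$ with $\tv{(P_k-Q_k)*\mu_\varepsilon}\le1/k$. The union $B$ of the corresponding sets $\{f=1\}$ is open, with $P_k(B)=1$ and $Q_k(B)=0$. The two distributions of the sample differ by at most $n/k$ in norm. Thus every $T_n$ satisfies
\[
\E_{P_k}|T_n-1|+\E_{Q_k}|T_n|\ge1-\frac n{2k}.
\]
Letting $k\to\infty$, we see that the minimax risk is at least $\frac12$. The constant estimator $\frac12$ attains this value.
\end{proof}

\subsection{An unbounded target}

Some additional assumption is needed for unbounded targets. The $2\pi$-periodic continuation of $\max\{1-|t|,0\}$ is the c.f.\ of a lattice distribution. As it vanishes on an interval, an arbitrary $F_X$ is not even identifiable under this noise. It suffices, however, to restrict the tails of either $X$ or $\varepsilon$.

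\begin{corollary}[light tails]\label{cor:tails}
If $\mu_\varepsilon$ has an atom, there is a $c>0$ with the following property. For all $R\ge1$ and $n\in\N$, there is an estimator $\mathfrak F_{n,R}$ on $\R$ such that, for every $F_X$,
\[
\E\sn{\mathfrak F_{n,R}-F_X}\le3e^{cR}\big(n^{-1/2}+\PP(|X|>R)\big).
\]
If $\PP(|X|>t)=\mathcal O(e^{-t^\gamma})$ for some $\gamma>1$, the choice $R=(\log n)^{1/\gamma}$ gives the rate $n^{-1/2+o(1)}$.
\end{corollary}

\begin{proof}
By \eqref{normeta}, there is a local inverse $\eta$ on $[-2R,2R]$ with $1\le K:=\tv\eta\le e^{cR}$. Let $\mathfrak F_{n,R}$ be the d.f.\ of $(\eta*\mu_{Y,n})|_{[-R,R]}$. As in \eqref{formula}, the part $\mu_X|_{[-R,R]}$ is reproduced exactly, so the bias is at most $(1+K)\PP(|X|>R)$. The stochastic error is at most $2K\sn{F_Y(\cdot,n)-F_Y}$, whose mean is at most $3Kn^{-1/2}$ by \eqref{dkw}.
\end{proof}

For the next result, fix an atom $z_0$ of the noise. For a non-empty set $S\subset\{1,\dots,n\}$, let $F_S$ be the empirical d.f.\ of $(Y_i-z_0)_{i\in S}$. Let $\widehat F_n$ be the first $F_S$, in a fixed order, that minimizes $\sn{F_S*F_\varepsilon-F_Y(\cdot,n)}$.

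\begin{theorem}[deconvolution II]\label{thm:gc}
Suppose that $\mu_\varepsilon$ has an atom and that $\E e^{s\varepsilon}<\infty$ for some $s\ne0$. Then $F\mapsto F*F_\varepsilon$ is injective on the set of all d.fs., and its inverse is uniformly continuous in the supremum norm. Moreover,
\[
\lim_{n\to\infty}\ \sup_{F_X}\ \E\sn{\widehat F_n-F_X}=0,
\]
where the supremum extends over all d.fs.\ on $\R$.
\end{theorem}

The moment condition holds for every noise that is bounded on one side. Without an atom, uniform continuity fails, by the example $X=0$, $X'=h$ used above.

\begin{proof}[Proof of Theorem~\ref{thm:gc}]
Let $\sigma$ be either $\mu_\varepsilon$ or its discrete part. Its Fourier transform is the continuous boundary value of a non-zero function that is analytic in a strip. By the reflection principle, it vanishes on no interval. Hence
\begin{equation}\label{cancel}
\zeta\in\mathcal M,\quad\zeta*\sigma=0\quad\Longrightarrow\quad\zeta=0 .
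\end{equation}
This proves injectivity.

If uniform continuity fails, there are differences $f_j$ of two d.fs.\ with $\sn{f_j*\mu_\varepsilon}\to0$ and, after translation, $|f_j(0)|\ge c>0$. By Helly's selection theorem, a subsequence converges at every point to a function $f$ of bounded variation. Then $f(0)\ne0$, and $\int f(\xi-z)\mu_\varepsilon(dz)=0$ for every $\xi$. Taking limits from the right, we find that $f_+(\xi):=f(\xi+)$ satisfies the same equation. By \eqref{cancel}, applied to the Stieltjes measure of $f_+$, the function $f_+$ is constant, and hence zero. Thus $f$ vanishes outside a countable set, and $\zeta:=\sum_xf(x)\delta_x$ belongs to $\mathcal M$. The equation for $f$ now says that the convolution of $\zeta$ with the discrete part of $\mu_\varepsilon$ vanishes. By \eqref{cancel}, $f(0)=0$, a contradiction.

Finally, let $S_0:=\{i:\varepsilon_i=z_0\}$. If $S_0$ is non-empty, the definition of $\widehat F_n$ gives
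\[
\sn{\widehat F_n*F_\varepsilon-F_Y}\le\sn{F_{S_0}-F_X}+2\sn{F_Y(\cdot,n)-F_Y}.
\]
Given the errors, $F_{S_0}$ is the empirical d.f.\ of $|S_0|$ independent copies of $X$, and $|S_0|\to\infty$ almost surely. By \eqref{dkw}, the right hand side tends to zero in probability, uniformly in $F_X$. Uniform continuity completes the proof.
\end{proof}

\section{Deconvolution with a continuous noise}\label{sec:cont}

If the noise has a density, then $\tv{(\delta_h-\delta_0)*\mu_\varepsilon}\to0$ as $h\to0$. The two-point argument of Theorem~\ref{thm:char} then shows that the minimax risk for $F_X(\xi)$ over $\mathcal P_I$ equals $\frac12$, for every $\xi\in[0,R)$ and every $n$. Among noise distributions without a singular continuous part, an atom is therefore necessary for a DKW inequality, whatever the estimator. In general, it is not.

\begin{theorem}[deconvolution III]\label{thm:cont}
There exist a continuous noise distribution on $[0,9]$, a bounded Borel function $g$ and a constant $c>0$ with the following property. For every distribution of $X$ on $[0,1]$ and every $n\in\N$, the estimator
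\[
\mathfrak G_n(\xi):=1-\frac1n\sum_{i=1}^ng(Y_i-\xi)\qquad(0\le\xi\le1)
\]
is unbiased and satisfies
\[
\PP\Big(\sup_{0\le\xi\le1}|\mathfrak G_n(\xi)-F_X(\xi)|>t\Big)\le2e^{-cnt^2}\qquad(t>0).
\]
\end{theorem}

Consequently, right-continuity cannot be omitted from Theorem~\ref{thm:char}. The noise will be a mixture of three Cantor-type distributions, which are refined in turn. We split the unit step into pieces at decreasing scales. Each piece is reproduced by one component, up to a small error. This error is removed by the local inverse of the preceding component, which still looks discrete at that scale.

\subsection{A construction at infinitely many scales}

Fix a smooth non-decreasing function $\theta$, with $\theta=0$ on $(-\infty,\frac12]$ and $\theta=1$ on $[1,\infty)$. Fix a smooth $\chi:\R\to[0,1]$, with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$ and $V(\chi)=2$. Write $\lVert f\rVert_{(j)}:=\max_{0\le i\le j}\sn{f^{(i)}}$, and choose $c_\chi$ such that $\lVert\chi f\rVert_{(2)}\le c_\chi\lVert f\rVert_{(2)}$. For $\zeta\in\mathcal M$, let $\Sop_\zeta f(u):=\int f(u+z)\zeta(dz)$. All congruences below are modulo $3$.

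We will choose finite sets $A_k\subset(0,1)$ and positive numbers $s_k,\rho_k$, for $k\ge0$. Let $N_k:=|A_k|$, and let $\nu_k$ be the uniform distribution on $A_k$. Let $\eta_k$ be a local inverse of $\nu_k$ on $[-3,3]$, and $K_k:=\tv{\eta_k}$. For every bounded Borel function $f$, we then have
\begin{equation}\label{rightinv}
\Sop_{\nu_k}\Sop_{\eta_k}(\chi f)=f\qquad\text{on }[-1,1].
\end{equation}
Put $\psi_0:=0$ and, for $k\ge1$, $\theta_k:=\theta(\cdot/s_k)$ and $\psi_k:=\theta_{k+1}-\theta_k$. For $k\ge0$, define
\begin{gather*}
G_k(u):=\sum_{a\in A_k}\psi_k(u-a),\qquad e_k(u):=\frac1{N_k}\sum_{a,b\in A_k,\ a\ne b}\psi_k(u+b-a),\\
L_k:=\lVert G_k\rVert_{(2)}+c_\chi K_k\big(\lVert e_{k+1}\rVert_{(2)}+2L_{k-1}\big),\qquad L_{-1}:=\lVert\theta_1\rVert_{(2)}.
\end{gather*}
Starting from $A_0:=\{\frac12\}$ and $s_0:=\rho_{-1}:=1$, we impose the following conditions.
\begin{enumerate}
\item[(a)] $N_{k+1}\ge\max\{2N_k,\,100K_k^2\}$.
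\item[(b)] $s_{k+1}\le s_k/8$. The number $0$ and the $N_k(N_k-1)$ differences $a-b$, for distinct $a,b\in A_k$, have mutual distances greater than $10s_k$.
\item[(c)] $2\rho_k\le\min\{\rho_{k-1},s_{k+2}\}$ and $2\rho_kL_k\le1/N_{k+2}$.
\item[(d)] $A_{k+3}$ arises from $A_k$ by replacing every point with the same number of new points, its \emph{children}, at distance at most $\rho_k$ from it.
\end{enumerate}
These conditions can be met recursively. At step $k\ge1$, first choose $A_k$ in accordance with (a) and (d), with elements that are linearly independent over the rationals. Its differences are then distinct, so (b) holds for a small $s_k$. If $k\ge2$, the number $L_{k-2}$ is now determined, and we choose $\rho_{k-2}$ by (c).

We have $0\le\psi_k\le1$ and $V(\psi_k)\le2$, and $\psi_k$ vanishes outside $[s_{k+1}/2,s_k]$. By (b), the summands of $G_k$ have disjoint supports, and so have those of $e_k$. Hence
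\begin{equation}\label{ek}
\Sop_{\nu_k}G_k=\psi_k+e_k,\qquad 0\le e_k\le1/N_k,\qquad V(e_k)\le2N_k .
\end{equation}
All descendants of $a\in A_k$ are within $2\rho_k\le s_{k+2}$ of $a$. For $l>k$ with $l\equiv k$, the function $G_l$ therefore vanishes outside $A_k+[-s_{k+1}/4,s_{k+1}/4]$, whereas $G_k$ vanishes on this set. Thus
\begin{equation}\label{supports}
0\le\sum_{l\equiv k}G_l\le1,\qquad\{G_l>0\}\subset A_k+[-s_k,s_k]\quad(l\ge k,\ l\equiv k).
\end{equation}

Let $Z_0,Z_1,Z_2$ be uniform on $A_0,A_1,A_2$, and let $Z_{k+3}$ be a uniformly chosen child of $Z_k$. Then $Z_k$ has distribution $\nu_k$. The limit $W_k:=\lim_jZ_{k+3j}\in[0,1]$ depends only on $k$ modulo $3$, and $|W_k-Z_k|\le2\rho_k\le s_k$. By (b), $\PP(W_k=w)\le1/N_{k+3j}$ for all $w$ and $j$, so the distribution $\mu_k$ of $W_k$ is continuous. With an independent $\kappa$, uniform on $\{0,1,2\}$, our noise is
\[
\varepsilon:=4\kappa+W_\kappa .
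\]
It is continuous and takes values in $[0,9]$. Next, put $d_{-1}:=-\theta_1$ and define, recursively for $k\ge0$,
\[
r_k:=-\Sop_{\eta_k}\big(\chi\,(e_{k+1}+d_{k-1})\big),\qquad h_k:=G_k+r_k,\qquad d_k:=\Sop_{\mu_k}h_k-\Sop_{\nu_k}h_k .
\]
Finally, let
\[
g(4j+u):=3\sum_{k\equiv j}h_k(u)\qquad(j\in\{0,1,2\},\ -1\le u\le2),
\]
and let $g$ vanish outside these three disjoint intervals.

\begin{lemma}\label{lem:unb}
The function $r_0$ is bounded and of bounded variation, and
\begin{equation}\label{rk}
\sn{r_k}\le N_{k+1}^{-1/2},\qquad V(r_k)\le N_{k+1}^{3/2}\qquad(k\ge1).
\end{equation}
Moreover, $g$ is bounded, and $\E g(u+\varepsilon)=\ONE_{\{u>0\}}$ for all $u\in[-1,1]$.
\end{lemma}

\begin{proof}
By induction, $\lVert h_k\rVert_{(2)}\le L_k$ and $\lVert d_k\rVert_{(2)}\le2L_k$. Since $d_k(u)=\E\{h_k(u+W_k)-h_k(u+Z_k)\}$, condition (c) gives
\begin{equation}\label{dk}
\lVert d_k\rVert_{(1)}\le2\rho_kL_k\le1/N_{k+2}\qquad(k\ge0).
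\end{equation}
The claim on $r_0$ holds because $\chi(e_1+d_{-1})$ is smooth with compact support. For $k\ge1$, \eqref{ek} and \eqref{dk} show that $\sn{r_k}\le2K_k/N_{k+1}$ and $V(r_k)\le K_k(2N_{k+1}+8)$. Now (a) implies \eqref{rk}. Together with \eqref{supports} and $N_k\ge2^k$, this shows that the series for $g$ converges absolutely, with uniformly bounded partial sums.

For $|u|\le1$, we obtain $\E g(u+\varepsilon)=\sum_{k\ge0}\Sop_{\mu_k}h_k(u)$. By \eqref{rightinv} and \eqref{ek},
\[
\Sop_{\mu_k}h_k=\psi_k+(e_k-e_{k+1})+(d_k-d_{k-1})\qquad\text{on }[-1,1].
\]
Since $\psi_0=e_0=0$ and $d_{-1}=-\theta_1$, the sum over $0\le k\le m$ telescopes to $\theta_{m+1}-e_{m+1}+d_m$. As $m\to\infty$, this converges at every point to $\ONE_{(0,\infty)}$.
\end{proof}

\subsection{A uniform error bound}

For a process $f=(f(\xi))_{0\le\xi\le1}$ with independent copies $f^{(i)}$, write
\[
\Gamma_n(f):=\E\sup_{0\le\xi\le1}\Big|\frac1{\sqrt n}\sum_{i=1}^n\big(f^{(i)}(\xi)-\E f(\xi)\big)\Big| .
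\]
In this subsection, $C$ denotes constants that depend on neither $n$, $k$ nor $F_X$. We decompose
\begin{equation}\label{decomp}
\tfrac13\,g(Y-\xi)=\sum_{k\ge0}\ONE_{\{\kappa\equiv k\}}\psi_k(X-\xi)+\sum_{k\ge1}O_k(\xi)+\sum_{k\ge0}Q_k(\xi),
\end{equation}
where
\begin{align*}
O_k(\xi)&:=\ONE_{\{\kappa\equiv k\}}\sum_{a\in A_k\setminus\{Z_k\}}\psi_k(X-\xi+W_k-a),\\
Q_k(\xi)&:=\ONE_{\{\kappa\equiv k\}}\big\{\psi_k(X-\xi+W_k-Z_k)-\psi_k(X-\xi)+r_k(X-\xi+W_k)\big\}.
\end{align*}
The next two lemmas treat the first two sums. The facts on bracketing that they use are stated in Appendix~\ref{app}.

\begin{lemma}\label{lem:diag}
For $j\in\{0,1,2\}$ and $\Psi:=\sum_{k\equiv j}\psi_k$, we have $\Gamma_n(\ONE_{\{\kappa=j\}}\Psi(X-\cdot))\le C$.
\end{lemma}

\begin{proof}
The function $\Psi$ takes values in $[0,1]$ and vanishes on $(-\infty,0]$. The derivatives $\theta_k'$ are supported in the disjoint intervals $[s_k/2,s_k]$. Hence $|\Psi'(v)|\le C/v$ and $|\Psi''(v)|\le C/v^2$ for $v>0$. For $u>0$, the function
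\[
b_u(v):=\Psi(v+u)\ONE_{\{v\ge0\}}-\Psi(v)\ONE_{\{v>u\}}
\]
therefore satisfies $|b_u'|\le C/u$ on $(0,u)$ and $|b_u'(v)|\le Cu/v^2$ on $(u,\infty)$. It has at most two jumps, each of size at most one. Thus $V(b_u)\le C$, uniformly in $u$.

Given $0<\delta<1$, choose $0=t_0<\dots<t_M=2$, with $M\le\delta^{-2}+1$ and $\mu_X((t_{m-1},t_m))\le\delta^2$ for all $m$. If $\xi\in[t_{m-1},t_m)$ and $u:=t_m-\xi$, then
\[
\Psi(x-\xi)=b_u(x-t_m)+\Psi(x-t_m)\ONE_{\{x>t_m+u\}}\qquad(x\notin(t_{m-1},t_m)).
\]
For fixed $m$, the first summand is a difference of uniformly bounded monotone functions. The second is a fixed function with values in $[0,1]$ times a monotone indicator. By \eqref{mono}, each of these two families is covered by $e^{C/\delta}$ brackets of size $\delta$ in $L^2(\mu_X)$. On $(t_{m-1},t_m)$, we use the bounds $0$ and $1$. Altogether, $Me^{C/\delta}$ brackets of size $3\delta$ cover all the functions $\Psi(\cdot-\xi)$. This remains true after multiplication by $\ONE_{\{\kappa=j\}}$, and \eqref{maxineq} proves the claim.
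\end{proof}

\begin{lemma}\label{lem:off}
We have $\Gamma_n(\sum_{k\ge1}O_k)\le C$.
\end{lemma}

\begin{proof}
For $t\in\R$, let $D_k(t)$ be the event that $|X-t-(a-Z_k)|\le5s_k$ for some $a\in A_k\setminus\{Z_k\}$. Given $X$, by (b), at most one value of $Z_k$ is compatible with this event. Hence
\begin{equation}\label{Dk}
\PP(D_k(t))\le1/N_k\qquad(t\in\R).
\end{equation}
We have $0\le O_k(\xi)\le\ONE_{D_k(\xi)}$ and $V(O_k)\le2N_k$. Lemma~\ref{lem:max} thus yields
\[
\Gamma_n(O_k)\le C\Big(\sqrt{\frac{\log N_k}{N_k}}+\frac{\log N_k}{\sqrt n}\Big).
\]
Since $N_k\ge2^k$, the sum of these bounds over all $k$ with $N_k\le n^4$ is at most $C$.

It remains to treat $O:=\sum_{k:N_k>n^4}O_k$. By \eqref{supports} and \eqref{Dk}, $0\le O\le1$ and $\E O(\xi)\le2n^{-4}$. Suppose that, for some $\xi$, seven of the $n$ copies of $O(\xi)$ are positive. Three of these have the same $\kappa$. Let $k$ be the smallest index with $N_k>n^4$ for which $O_k(\xi)>0$ in one of the three. Call this copy $i$, and the other two $j$ and $l$. By \eqref{supports} and $|W_k-Z_k|\le s_k$, there are $a_i,a_j,a_l\in A_k$, with $a_i\ne Z_k^{(i)}$, such that
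\[
\big|X_m-\xi-(a_m-Z_k^{(m)})\big|\le2s_k\qquad(m\in\{i,j,l\}).
\]
If $a_j=Z_k^{(j)}$, then $D_k^{(i)}(X_j)$ occurs. For fixed $i,j,k$, this has probability at most $1/N_k$. Otherwise, both $D_k^{(i)}(t)$ and $D_k^{(j)}(t)$ occur for one of the $N_k$ points $t\in X_l+Z_k^{(l)}-A_k$. Conditioning on copy $l$, we see from \eqref{Dk} that this has probability at most $N_k\cdot N_k^{-2}$.

Neither event involves $\xi$. A union bound over $i,j,l$ and $k$ shows that our supposition has probability at most $n^3\sum_{k:N_k>n^4}2/N_k\le4/n$. Consequently, $\E\sup_\xi\sum_iO^{(i)}(\xi)\le6+4$, and $\Gamma_n(O)\le12/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Since $|X-\xi|\le1$, Lemma~\ref{lem:unb} gives $\E g(Y-\xi)=\PP(X>\xi)$. Hence $\mathfrak G_n$ is unbiased.

For $k\ge1$, we have $\sn{\psi_k'}=\sn{G_k'}\le L_k$. Thus (c) and \eqref{rk} show that $|Q_k|\le2N_{k+1}^{-1/2}$ and $V(Q_k)\le4+N_{k+1}^{3/2}$. By Lemma~\ref{lem:max}, $\Gamma_n(Q_k)\le CN_{k+1}^{-1/2}\log N_{k+1}$, which is summable, and also $\Gamma_n(Q_0)\le C$. Put $\Delta_n:=\sup_\xi|\mathfrak G_n(\xi)-F_X(\xi)|$. From \eqref{decomp} and Lemmas~\ref{lem:diag} and~\ref{lem:off}, we conclude that $\E\Delta_n\le C/\sqrt n$.

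Changing one observation changes $\Delta_n$ by at most $2\sn g/n$. The bounded differences inequality \cite{McDiarmid} therefore gives
\[
\PP(\Delta_n>t)\le\exp\Big\{-\frac{nt^2}{8\sn g^2}\Big\}\qquad(t\ge2C/\sqrt n).
\]
For $t<2C/\sqrt n$, the asserted bound exceeds one if $c$ is small enough.
\end{proof}

\section{Conclusion and future work}

For bounded targets, the empirical d.f.\ has a full counterpart under measurement errors exactly when the noise has an atom. One-sidedness, a lattice structure, the size of the atom and the zeros of the c.f.\ affect only the constant.

The inversion theorem is not confined to the line. If a finite measure $\mu$ on $\R^d$ has an atom $z_0$, Fubini's theorem shows that $|\mu|(\{x\ne z_0:\langle v,x-z_0\rangle=0\})=0$ for almost every unit vector $v$. Split \eqref{split} according to the sign of $\langle v,x\rangle$, and use the weight $e^{-\lambda|\langle v,x\rangle|}$. The proof of Theorem~\ref{thm:inv} then yields a local inverse on each slab $\{|\langle v,x\rangle|\le R\}$. Hence \eqref{formula} and Corollary~\ref{cor:stat} hold for bounded targets in every dimension.

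Two questions remain open. We have not characterized the singular continuous noise distributions that share the property in Theorem~\ref{thm:cont}. Also, the proof of Theorem~\ref{thm:gc} gives no rate. A first step towards one would be to determine when the exponential growth in $R$ of the bound \eqref{normeta} can be replaced by polynomial growth.

\appendix

\section{Maximal inequalities}\label{app}

For a class $\mathcal F$ of random variables, let $N_{[\,]}(\delta)$ be the least number of brackets $\{f:l\le f\le u\}$, with $\E(u-l)^2\le\delta^2$, that cover $\mathcal F$. Put $J(\sigma):=\int_0^\sigma\{1+\log N_{[\,]}(\delta)\}^{1/2}d\delta$. We use two standard results, in which $C$ is universal. First, if $|f|\le b$ and $\E f^2\le\sigma^2$ for all $f\in\mathcal F$, then \cite[Lemma 3.4.2]{vdVW}
\begin{equation}\label{maxineq}
\E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^n(f^{(i)}-\E f)\Big|\le C\,J(\sigma)\Big(1+\frac{b\,J(\sigma)}{\sigma^2\sqrt n}\Big).
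\end{equation}
Second, under any probability measure on $\R$, the class of monotone functions $\R\to[0,1]$ satisfies \cite[Theorem 2.7.5]{vdVW}
\begin{equation}\label{mono}
\log N_{[\,]}(\delta)\le C/\delta .
\end{equation}

\begin{lemma}\label{lem:max}
Let $(f(\xi))_{0\le\xi\le1}$ be a process with continuous paths, such that $|f|\le b$, $V(f)\le v$ and $\E f(\xi)^2\le\sigma^2$, for positive constants $b,v,\sigma$. With $\ell:=\log(e+bv/\sigma^2)$,
\[
\Gamma_n(f)\le C\big(\sigma\sqrt\ell+b\ell/\sqrt n\big).
\]
\end{lemma}

\begin{proof}
The expected variation of $f$ on $[0,\xi]$ is a continuous non-decreasing function of $\xi$, bounded by $v$. Divide $[0,1]$ into at most $1+2bv/\delta^2$ intervals, on each of which it increases by at most $\delta^2/(2b)$. The minimum $l$ and the maximum $u$ of $f$ over such an interval satisfy $\E(u-l)^2\le2b\,\E(u-l)\le\delta^2$. Hence $N_{[\,]}(\delta)\le1+2bv/\delta^2$ and $J(\sigma)\le C\sigma\sqrt\ell$. The claim follows from \eqref{maxineq}.
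\end{proof}

\end{document}
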